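# The best linear smoother for propensity weighting under survey nonresponse

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonresponse weights are often obtained by smoothing the response indicators and inverting the fit. For local polynomial regression, this produces a bias inversely proportional to the number of units in the smoothing window. We ask how much of this bias a better smoother can remove. For a propensity function with $\beta$ derivatives in $d$ auxiliary variables, we determine the best rate attainable by a linear smoother, conditionally on the sample and uniformly over bounded study variables. The rate is exact for $\beta>2$, and exact up to logarithms otherwise. The root-$n$ rate is attainable if and only if $\beta>d/2$ and $\beta\ge d-2$. The second condition is the cost of inverting a linear fit, since other weights need only the first. Local polynomials with the usual continuous kernels require $\beta\ge d$. With the uniform kernel they are rate optimal among linear smoothers when $\beta>4$ and the covariate density is Lipschitz.

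**Key Words:** linear smoothers, local polynomial regression, lower bounds, propensity scores, unit nonresponse.

## 1 INTRODUCTION

A survey normally releases one set of nonresponse weights for all of its study variables (Dagdoug and Haziza 2026). It is therefore natural to assume smoothness only for the response propensity, and to treat the study values as arbitrary fixed numbers. Giommi (1984) proposed weighting by the reciprocals of a kernel fit, and Da Silva and Opsomer (2006) proved the consistency of that method. Da Silva and Opsomer (2008, 2009) treated local polynomials of degree $k$ in one auxiliary variable. For sample size $n$ and bandwidth $h$, their bias bound is of order at most $h^{k+1}+(nh)^{-1}$.

The second term limits how far the fit can be undersmoothed. It has two sources: each respondent enters its own fit, and the reciprocal is nonlinear. For independent and identically distributed data, the leading term of this kind has been computed and corrected by Ichimura and Linton (2005), Cattaneo and Jansson (2018) and Cattaneo, Jansson and Ma (2019). For the expected conditional covariance, which involves no reciprocal, McGrath and Mukherjee (2022) showed that suitably tuned and split wavelet plug-in estimators are minimax optimal; see also Newey and Robins (2018). Each of these analyses starts from a given family of smoothers.

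The two sources of bias have opposite signs, so the smoother might be designed to make them cancel. We study how far this cancellation can go when the entire smoother matrix is free. We find that it is essentially complete with at most four auxiliary variables. With five or more, a remainder survives that no linear smoother can remove. To our knowledge, neither this obstruction nor the resulting rates have been described before.

Section 2 defines the estimators and the error criterion. Section 3 states and discusses the results. The Appendix contains the assumptions, the proofs and the supporting lemmas.

## 2 WEIGHTING BY LINEAR SMOOTHING

Label the units sampled from a population of size $N$ as $1,\dots,n$. Unit $i$ has inclusion probability $\pi_i$, auxiliary vector $x_i\in[0,1]^d$ and study value $y_i$. Put $\omega_i=n/(N\pi_i)$. Under full response, the Horvitz–Thompson and Hájek estimators of the population mean are
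$$\bar y_\pi=\frac1n\sum_i\omega_iy_i,\qquad \bar y_{rat,\pi}=\sum_i\omega_iy_i\Big/\sum_i\omega_i .$$

Given the sample, the response indicators $R_i$ are independent Bernoulli variables with means $\phi_i=\phi(x_i)$. The function $\phi$ belongs to a Hölder class $\Phi$ of smoothness $\beta$ and satisfies $\lambda\le\phi\le1$. Adjustment weights $w_i$ give the estimators
$$\bar y_w=\frac1n\sum_i\omega_iw_iR_iy_i,\qquad \bar y_{rat,w}=\sum_i\omega_iw_iR_iy_i\Big/\sum_i\omega_iw_iR_i,$$
with $0/0=0$. We measure the error due to nonresponse by
$$\mathcal R=\sup_{\phi\in\Phi}\ \sup_{\max_i|y_i|\le1}\big\{\mathrm E(\bar y_w-\bar y_\pi)^2\big\}^{1/2},\tag{1}$$
where the expectation is over the responses, given the sample. The error $\mathcal R_{rat}$ is defined likewise from $\bar y_{rat,w}-\bar y_{rat,\pi}$.

A *linear smoother* is a sequence of real $n\times n$ matrices $(\ell_{ij})$. They may depend in any way on the auxiliary values and the design, but not on the responses. The associated weights are
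$$w_i=1/\max\{S_i,\lambda/2\},\qquad S_i=\sum_j\ell_{ij}R_j.\tag{2}$$
We call the smoother *regular* if
$$\sup_{\phi\in\Phi}\max_i|\mathrm ES_i-\phi_i|\to0\qquad\text{and}\qquad \sigma^2\equiv\max_i\sum_j\ell_{ij}^2=o(1/\log n).\tag{3}$$
For kernel methods, (3) amounts to $h\to0$ and $nh^d/\log n\to\infty$, as in assumption (C4) of Da Silva and Opsomer (2008). No locality, positivity or symmetry is imposed. Series, spline, nearest neighbor, leave-one-out and cross-fitted linear estimators are all allowed, provided that they satisfy (3).

By Hoeffding's inequality, the probability that the floor in (2) is active decays faster than every power of $n$. Any floor between a fixed negative power of $n$ and $\lambda/2$ therefore gives the same results.

## 3 ASYMPTOTIC PROPERTIES

All statements hold with probability one under the distribution $P_X$ of the auxiliary values. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to constant factors for all large $n$. Define
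$$B_n=\begin{cases}(\log n/n)^{\beta/d},&\beta\le2,\\ n^{-(2+\gamma)/(d+\gamma)},&\beta>2,\end{cases}\qquad\text{where}\qquad \gamma=\begin{cases}\dfrac{(\beta-2)(d+2)}{d+8-2\beta},&2<\beta<3,\\[2mm] \beta-2,&\beta\ge3.\end{cases}$$
In particular, $B_n=n^{-\beta/(\beta+d-2)}$ for $\beta\ge3$.

**Theorem 1.** *Assume (A1), (B1), (B2) and (C1). With $P_X$-probability one, the following statements hold for both $\mathcal R$ and $\mathcal R_{rat}$.*

*i) Every regular linear smoother has error $\gtrsim n^{-1/2}+B_n$.*

*ii) Some regular linear smoother has error $\lesssim n^{-1/2}+B_n$ if $\beta>2$, and error $\lesssim n^{-1/2}+B_n(\log n)^{10}$ if $\beta\le2$.*

Comparing the exponents with $1/2$ gives the following consequence.

**Corollary 1.** *A regular linear smoother with error $O(n^{-1/2})$ exists if and only if $\beta>d/2$ and $\beta\ge d-2$.*

**Remark 1.** The theorem rests on a description of the bias by seven numbers. Suppose that the rows of the smoother sum to one. For a unit $i$ and a function $\psi$, put $u_j=\psi(x_j)-\psi(x_i)$ and $v_j=\ell_{ij}-\ell_{ii}$. Let $V_i(\psi)$ be the vector with components
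$$A_1=\sum_j\ell_{ij}^2-\ell_{ii},\qquad A_2=\sum_j\ell_{ij}^2v_j,\qquad A_3=\sum_j\ell_{ij}^2v_j^2,$$
$$D_1=\sum_j\ell_{ij}u_j,\qquad D_2=\sum_j\ell_{ij}^2u_j,\qquad D_3=\sum_j\ell_{ij}^2u_jv_j,\qquad Q=\sum_j\ell_{ij}^2u_j^2 .$$
Lemma 4 shows that
$$\mathrm E(w_iR_i)-1=F\big(\phi_i;V_i(\phi)\big)+o\big(|V_i(\phi)|\big)+O(n^{-2}),\tag{4}$$
where
$$\begin{aligned}F(p;V)={}&\frac{1-p}{p}A_1-\frac{(1-p)(1-2p)}{p^2}A_2+\frac{(1-p)(1-6p+6p^2)}{p^3}A_3\\&-\frac{D_1}{p}+\frac{1-2p}{p^2}D_2-\frac{1-6p+6p^2}{p^3}D_3-\frac{Q}{p^2}.\end{aligned}$$
Here $D_1$ is the smoothing bias and $A_1$ is the known term of order $(nh^d)^{-1}$. The remainder in (4) is small relative to $V_i$ itself. The expansion thus remains informative however many of its terms have been cancelled.

**Remark 2.** The components $Q$ and $A_3$ are sums of squares, and they create the obstruction. A smoothing bias of order $h^\beta$ forces a fixed amount of weight to lie within distance $O(h)$ of $x_i$. For $d\ge3$, this makes $Q$ at least of order $h^2/(nh^d)$ for some linear propensity function. Balancing the two terms gives $n^{-\beta/(\beta+d-2)}$.

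The component $A_3$ vanishes only when all nonzero entries of the row equal the diagonal entry, as in a weighting class adjustment. Such a row cannot reproduce quadratic functions. This conflict determines the rate for $2<\beta<3$, where our optimal smoother uses two bandwidths of different orders.

We turn to local polynomial regression, fitted by kernel-weighted least squares without design weights. Under an equal probability design, this is the multivariate form of fit (7) of Da Silva and Opsomer (2008).

**Theorem 2.** *Assume the conditions of Theorem 1. Consider the local polynomial smoother of fixed degree at least $\lceil\beta\rceil-1$, with a kernel $K$ supported in $[-1,1]^d$. Suppose that $h\to0$ and that $m=nh^d$ satisfies $m/\log n\to\infty$. With $P_X$-probability one, the following statements hold for both $\mathcal R$ and $\mathcal R_{rat}$.*

*i) If $K$ is continuous on $\mathbb R^d$, $0\le K\le K(0)$ and $K(0)>0$, the error is $\asymp n^{-1/2}+h^\beta+m^{-1}$.*

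*ii) If $K$ is the indicator of $[-1,1]^d$, $\beta>2$ and the density in (C1) is Lipschitz, the error is*
$$\lesssim n^{-1/2}+h^\beta+h^2m^{-1}+m^{-2}\log n .$$
*For $\beta>4$, the bandwidth $h=n^{-1/(\beta+d-2)}$ therefore attains the lower bound of Theorem 1.*

**Remark 3.** Part (i) covers the Epanechnikov, triangular and biweight kernels. For any admissible degree, they permit the root-$n$ rate exactly when $\beta\ge d$. The vanishing of the leading term $A_1$ for the uniform kernel is implicit in the earlier expansions cited in Section 1. Part (ii) adds that, for $\beta>4$, no other regular linear smoother improves on what remains.

For comparison, we record what is possible outside the class (2). We claim no novelty for the threshold $d/2$, which is familiar from higher order influence functions (Robins et al. 2008; Liu et al. 2017). The proof uses the geometric series estimator of a reciprocal (see Lyne et al. 2015).

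**Proposition 1.** *Under the conditions of Theorem 1, there are weights depending only on the $x_j$ and $R_j$ for which $\mathcal R\lesssim n^{-1/2}+(\log^4n/n)^{\beta/d}$, with $P_X$-probability one.*

**Remark 4.** Inverting a linear fit thus loses a power of $n$ whenever $2<\beta<d-2$. For example, take $d=10$, $\beta=6$ and a Lipschitz density. The best rate with the Epanechnikov kernel is $n^{-3/8}$. The uniform kernel gives $n^{-3/7}$, and no regular linear smoother does better. The weights of Proposition 1 give $n^{-1/2}$.

**Remark 5.** Criterion (1) is conditional on the sample, and for a census it is the full quasi-randomization error. We do not claim the lower bound for errors averaged over samples, for smooth study variables, or for smoothers tuned on the responses. The construction in Theorem 1(ii) serves to establish sharpness and is not proposed as a practical algorithm.

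## A APPENDIX

### A.1 Assumptions

For the sampling design, we assume:

(A1) $\lambda_1\le\omega_i\le\lambda_2$ for all $i$, where $\lambda_1,\lambda_2$ are positive constants.

Let $k=\lceil\beta\rceil-1$. Let $\|\psi\|_\beta$ be the largest supremum norm on $[0,1]^d$ of the partial derivatives of $\psi$ of order at most $k$, plus the largest $(\beta-k)$-Hölder seminorm of those of order $k$. For the response mechanism, we assume:

(B1) Given the sample, the $R_i$ are independent Bernoulli variables with means $\phi(x_i)$;

(B2) $\phi\in\Phi=\{\phi:\|\phi\|_\beta\le L,\ \lambda\le\phi\le1\}$, for fixed $\beta>0$, $L\ge1$ and $0<\lambda<1$.

For the auxiliary variables, we assume:

(C1) The sampled values $x_1,\dots,x_n$ are independent draws from a density $f$ on $[0,1]^d$ with $0<f_0\le f\le f_1<\infty$.

Assumption (C1) holds, for instance, when the population values are such draws and the design does not use them. Below, $c$ and $C$ denote positive constants that may change from line to line.

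### A.2 Proof of Theorems in Section 3

Put
$$W_i=\sum_j\ell_{ij}^2|x_j-x_i|^2,\qquad \Delta_i(\chi,H)=\Big|\sum_j\ell_{ij}\,\chi\Big(\frac{x_j-x_i}{H}\Big)-\chi(0)\Big|.$$
Fix a smooth function $\chi_0$ supported in the unit ball, with $0\le\chi_0\le1=\chi_0(0)$, and let $\chi_1(z)=|z|^2\chi_0(z)$. We always have $|D_3|\le A_3+Q$. For $\beta>2$ and $\phi\in\Phi$, Taylor's theorem gives
$$|D_2|+Q\lesssim\Big|\sum_j\ell_{ij}^2(x_j-x_i)\Big|+W_i.\tag{5}$$

In the proof of Theorem 1 for $\beta>2$, we use
$$h=n^{-1/(d+\gamma)},\qquad m=nh^d=h^{-\gamma},\qquad H=h^{\gamma/(\beta-2)},\qquad\epsilon=(h/H)^2 .$$
The definition of $\gamma$ gives
$$B_n=h^2/m=\epsilon H^\beta\ge m^{-3}\epsilon^{(d+4)/2},\quad\text{with equality if }\beta\le3.\tag{6}$$

**Proof of Theorem 1(i):** Let $\mathcal R$ denote either error. As in Lemma 6, divide each row of the smoother by its sum, and keep the notation $\ell_{ij}$ for the result. That lemma gives $\mathcal R\gtrsim n^{-1/2}$. With $r_n$ as in Lemma 1, the Cauchy–Schwarz inequality and (3) give
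$$\sum_{j:\,|x_j-x_i|\le r_n}|\ell_{ij}|\le C\sigma\sqrt{\log n}=o(1)\tag{7}$$
uniformly in $i$. Hence $\Delta_i(\chi_0,r_n)\to1$, and Lemma 6(iii) yields $\mathcal R\gtrsim r_n^\beta$. This settles the case $\beta\le2$.

Let $\beta>2$. We may assume $d\ge5$, since otherwise $B_n\le n^{-1/2}$. Suppose that $\mathcal R=o(B_n)$ along a subsequence. By (7), the Cauchy–Schwarz inequality and Lemma 1,
$$\sum_{j:\,|x_j-x_i|\le h}|\ell_{ij}|\le o(1)+C(W_i\,nh^{d-2})^{1/2}=o(1)+C(W_i/B_n)^{1/2}.\tag{8}$$

If $\beta\ge3$, then $B_n=h^\beta$. Lemma 6 supplies a unit with $W_i=o(B_n)$ and $\Delta_i(\chi_0,h)=o(1)$, which contradicts (8).

Now let $2<\beta<3$. By Lemma 6, and because $\sum_\nu2^{(\beta-3)\nu}<\infty$, some unit $i$ satisfies
$$|A_1|+A_3+W_i+H^\beta\sum_{\nu\ge0}8^{-\nu}\big\{\Delta_i(\chi_0,2^{-\nu}H)+\Delta_i(\chi_1,2^{-\nu}H)\big\}=o(B_n).$$
Move the origin to $x_i$, and write $\ell_j=\ell_{ij}$ and $a=\ell_{ii}$. By (6), uniformly in $\nu$,
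$$\Delta_i(\chi_0,2^{-\nu}H)+\Delta_i(\chi_1,2^{-\nu}H)=o(\epsilon8^\nu).\tag{9}$$

We first bound $a$ from below. Choose $\nu$ with $\epsilon8^\nu\asymp1$, so that $2^{-\nu}H\asymp h\epsilon^{-1/6}$. By (9), the $O(m\epsilon^{-d/6})$ units within this distance carry total absolute weight at least $1/2$. Thus $\sum_j\ell_j^2\gtrsim\epsilon^{d/6}/m$. Since $|A_1|=o(B_n)=o(\epsilon^{d/6}/m)$ by (6), we obtain $a\gtrsim\epsilon^{d/6}/m$. Consequently,
$$t=\max\{1,(am)^{-1/d}\}\quad\text{satisfies}\quad\epsilon t^6\lesssim1 .$$

Next choose $\nu$ with $t^2\le2^\nu<2t^2$, and put $H'=2^{-\nu}H\gtrsim h$. Let $G=\{j:|\ell_j-a|\le a/2\}$. Then $\sum_{j\notin G}\ell_j^2\le4A_3/a^2$, so that
$$\Big(\sum_{j\notin G,\ |x_j|\le H'}|\ell_j|\Big)^2\lesssim\frac{A_3}{a^2}\,nH'^d\le o\big(m^{-3}\epsilon^{(d+4)/2}\big)\cdot m^2t^{2d}\cdot m\epsilon^{-d/2}t^{-2d}=o(\epsilon^2).$$
Together with (9), this gives
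$$\sum_{j\in G}\ell_j\chi_0(x_j/H')=1+o(1),\qquad\sum_{j\in G}\ell_j\chi_0(x_j/H')\,\frac{|x_j|^2}{H'^2}=o(\epsilon t^6).$$
All terms are nonnegative, and $(th/H')^2\ge\epsilon t^6$. Markov's inequality therefore shows that, for each fixed $\delta\in(0,1)$,
$$\sum_{j\in G,\ |x_j|\le\delta th}\ell_j\ge1-o(1).$$
If $t=1$, this contradicts (8). If $t>1$, the sum is at most $Can(\delta th)^d=C\delta^d$ by Lemma 1, which is a contradiction for small $\delta$. □

**Proof of Theorem 1(ii):** At $\beta=\max\{3d/5,d-2\}$ the asserted bound is already $n^{-1/2}$. The Hölder classes are nested after enlarging $L$, so we may assume
$$\beta\le\max\{3d/5,\,d-2\}.\tag{10}$$
If $\beta\le2$, put $m=(\log n)^{d+5}$ and $H=h=(m/n)^{1/d}$. If $\beta>2$, multiply $H$ by a large constant $\kappa$, chosen below, and keep $\epsilon=(h/H)^2$. Relations (6) then hold up to constants.

Call a unit *interior* if it is at distance at least $5H$ from the boundary. We build the rows separately and then apply Lemma 5. Lemma 2 is used a bounded number of times for each unit, conditionally on its auxiliary value. By the Borel–Cantelli lemma, all these applications succeed for large $n$, with probability one.

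Fix an interior unit $i$ and move the origin to $x_i$. Lemma 2 gives a set $G_0$ of $m_0\asymp m$ other units in $[-h,h]^d$ whose centroid has norm at most $n^{-2}$.

*Interior rows for $\beta\le2$.* Put equal weights on $G_0\cup\{i\}$. Then $A_1=A_2=A_3=D_3=0$. Taylor's theorem gives $|V_i(\phi)|\lesssim h^\beta+n^{-2}$.

*Interior rows for $\beta>2$.* Let $\mathcal P$ be the space of polynomials of degree at most $k$ with no linear terms, and let $J$ be its dimension. Choose $\xi_1,\dots,\xi_J\in[1,2]^d$ whose evaluation functionals form a basis of the dual of $\mathcal P$. The map $P\mapsto\frac23P(\cdot)+\frac13P(-2\,\cdot)$ multiplies terms of degree $q$ by $\{2+(-2)^q\}/3$, which is zero only for $q=1$. Hence the functionals $\frac23P(\xi_r)+\frac13P(-2\xi_r)$ also form a basis.

Fix a small $\eta>0$. Using Lemma 2, select $2M$ units in the cube with center $H\xi_r$ and half-side $\eta H$, and $M$ units in the corresponding cube with center $-2H\xi_r$, where $M\asymp n(\eta H)^d$. Their union $G_r$ has a centroid of norm at most $n^{-2}$. For small $\eta$ and $\kappa>2$, the sets $G_0,\dots,G_J$ are disjoint. Let $\mu_r(P)$ be the average of $P(x_j/H)$ over $G_r$. For small $\eta$, the functionals $\mu_1,\dots,\mu_J$ form a basis whose matrix has a uniformly bounded inverse.

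For $0\le\tau\le\epsilon$, the functional $P\mapsto P(0)-(1-\tau)\mu_0(P)$ has norm at most $C\epsilon$ on $\mathcal P$. It therefore equals $\sum_{r\ge1}c_r(\tau)\mu_r$, with $c_r$ affine in $\tau$ and $|c_r|\le C\epsilon$, where $C$ does not depend on $\kappa$. Set
$$b_j=(1-\tau)/m_0\ \text{ on }G_0,\qquad b_j=c_r(\tau)/(3M)\ \text{ on }G_r\ (r\ge1),\qquad b_j=0\ \text{ elsewhere}.$$
Then $\sum_jb_jP(x_j)=P(0)$ for all $P\in\mathcal P$.

Let $\Sigma_q=\sum_jb_j^q$ and $e_q=\sum_{j\notin G_0}b_j^q$. For large $\kappa$ we have $M\ge m_0$, $(1-\epsilon)^3\ge1/2$, $\max_j|b_j|\le1/m_0$ and
$$e_2\le C\epsilon^2/M\le\epsilon/(10m_0),\qquad|e_3|\le e_2/m_0 .$$
Direct calculation gives
$$\Sigma_3-\Sigma_2^2=\frac{\tau(1-\tau)^3}{m_0^2}+e_3-\frac{2(1-\tau)^2e_2}{m_0}-e_2^2 .$$
This is nonpositive at $\tau=0$. It is always at least $\tau/(2m_0^2)-4e_2/m_0$, which is positive at $\tau=\epsilon$. We may thus choose $\tau$ with $\Sigma_3=\Sigma_2^2$, and then $\tau\le8m_0e_2$. Define
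$$\ell_{ii}=\frac{\Sigma_2}{1+\Sigma_2},\qquad\ell_{ij}=\frac{b_j}{1+\Sigma_2}\quad(j\ne i).$$
This row sums to one and reproduces $\mathcal P$ at the origin. It has $A_1=0$ and $A_2=(\Sigma_3-\Sigma_2^2)/(1+\Sigma_2)^3=0$.

On $G_0$ we have $|b_j-\Sigma_2|=|\tau(1-\tau)/m_0-e_2|\le8e_2$, while elsewhere $|b_j-\Sigma_2|\le3/m_0$. Therefore
$$A_3\le\frac{64e_2^2}{m_0}+\frac{9e_2}{m_0^2}\lesssim m^{-3}\epsilon^{(d+4)/2}.$$
The weights are constant on each $G_r$, so $\sum_j\ell_{ij}x_j$ and $\sum_j\ell_{ij}^2x_j$ are both $O(n^{-2})$. Moreover,
$$|D_1|\lesssim h^\beta+\epsilon H^\beta+n^{-2}\lesssim\epsilon H^\beta+n^{-2},\qquad W_i\lesssim\frac{h^2}{m}+\frac{\epsilon^2H^2}{M}\lesssim\frac{h^2}m.$$
By (5) and (6), $|V_i(\phi)|\lesssim B_n+n^{-2}$.

*Boundary rows.* For the $O(nH)$ remaining units, use the uniform-kernel local polynomial of degree $k$ with bandwidth $n^{-1/(\beta+d)}$. By Lemma 3, they contribute $O(Hn^{-\beta/(\beta+d)})$ to $n^{-1}\sum_i|V_i(\phi)|$.

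For $\beta\le2$, this is $O(h^{1+\beta/2})=O(h^\beta)$, because $h\ge n^{-1/d}$ and $\beta\le d$. For $\beta>2$, its ratio to $B_n$ is of the order of $h$ raised to the power
$$\frac{\gamma}{\beta-2}-2+\frac{d(\beta-\gamma)}{\beta+d}\ \ge\ \frac{\gamma}{\beta-2}-\frac{2\beta}{\beta+d}.$$
If $\beta\ge3$, the right side is nonnegative because $\beta\le d$. If $2<\beta<3$, then (10) implies $d\ge4$ and $\beta\le3d/5$, so that $\gamma/(\beta-2)\ge3/4\ge2\beta/(\beta+d)$.

The smoother is regular, since $\max_i|D_1|\to0$ uniformly over $\Phi$ and $\sigma^2\lesssim m^{-1}+n^{-\beta/(\beta+d)}$. By Lemmas 1 and 3, its absolute column sums are $\lesssim1+nh^d/m_0+nH^d\epsilon/M\lesssim1$, the last term being absent for $\beta\le2$. Lemma 5 completes the proof. □

**Proof of Theorem 2:** In the notation of Lemma 3, the reproducing property gives $P_i(0)=\sum_jK(z_j)P_i(z_j)^2$. Hence
$$-A_1=\sum_jK(z_j)\{K(0)-K(z_j)\}P_i(z_j)^2.\tag{11}$$

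(i) The upper bound follows from Lemmas 3 and 5. By continuity, $K\{K(0)-K\}\ge c$ on some fixed cube. By (11) and Lemma 3, $|A_1|\gtrsim1/m$ for all but the $O(nh)$ units within distance $h$ of the boundary. Also $|\ell_{ij}|\le C/m$, so Lemma 1 gives $\Delta_i(\chi_0,\delta h)\ge1-C\delta^d\ge1/2$ for a small fixed $\delta$. The three parts of Lemma 6 now give the three terms of the lower bound.

(ii) Here (11) gives $A_1=0$. By Lemma 3, $|A_2|+A_3\lesssim m^{-2}$, $|D_1|\lesssim h^\beta$ and $W_i\lesssim h^2/m$. In view of (5), it remains to bound $\sum_j\ell_{ij}^2(x_j-x_i)$. This is always $O(h/m)$, so the units within distance $h$ of the boundary contribute $O(h^2/m)$ to the average.

For the other units, put $\delta_n=h+(\log n/m)^{1/2}$. Bernstein's inequality given $x_i$, a union bound and the Lipschitz condition show that, with probability one,
$$\frac1m\sum_jK(z_j)z_j^\alpha=f(x_i)\int_{[-1,1]^d}z^\alpha dz+O(\delta_n)$$
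uniformly in $i$, for each multi-index $\alpha$. Inverting the Gram matrix gives $mP_i=P^*/f(x_i)+O(\delta_n)$. Here $P^*$ represents evaluation at zero under Lebesgue measure on the cube, and it is even by symmetry. Thus $\int_{[-1,1]^d} zP^*(z)^2dz=0$, and
$$\Big|\sum_j\ell_{ij}^2(x_j-x_i)\Big|\lesssim\frac{h\delta_n}{m}\lesssim\frac{h^2}{m}+\frac{\log n}{m^2}.$$
Lemma 5 gives the stated bound. For the stated bandwidth, $m=h^{2-\beta}$, so $h^2/m=h^\beta=B_n$, and $m^{-2}\log n=o(h^\beta)$ when $\beta>4$. □

**Proof of Proposition 1:** Let $T=\lceil2\lambda^{-1}\log n\rceil$ and $nh^d=\log^4n$. Using the labels alone, form disjoint groups of sizes $\lfloor n/(2u^2)\rfloor$, $u=1,\dots,T$. Let $S_{iu}$ be the uniform-kernel fit of degree $k$ at $x_i$, computed from group $u$ without unit $i$ and clipped to $[\lambda/2,2-\lambda/2]$. Put
$$w_i=\sum_{t=0}^T\prod_{u=1}^t(1-S_{iu}).$$
The proofs of Lemmas 1 and 3 apply to all groups simultaneously, with window counts of order $nh^d/u^2\gtrsim\log^2n$. Together with Hoeffding's inequality, they give $\mathrm ES_{iu}=\phi_i+O(h^\beta+n^{-2})$. The factors $1-S_{iu}$ are independent of each other and of $R_i$, and their absolute values are at most $1-\lambda/2$. Hence $\mathrm E(w_iR_i)=1+O(h^\beta+n^{-2})$.

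The weight $w_i$ is bounded, and is Lipschitz in $S_{iu}$ with constant $C(1-\lambda/2)^u$. The smoother for group $u$ has absolute column sums $O(u^2)$. Changing one response therefore changes $\bar y_w$ by $O(1/n)$, and the Efron–Stein inequality gives a variance of order at most $1/n$. □

### A.3 Lemmas

The assumptions of Theorem 1 hold throughout. The standard concentration inequalities used in this Appendix can be found in Boucheron, Lugosi and Massart (2013).

**Lemma 1.** *Let $r_n=(C_0\log n/n)^{1/d}$, with $C_0$ large. With $P_X$-probability one, for all large $n$, every axis-parallel cube in $[0,1]^d$ of side $r\ge r_n$ contains between $cnr^d$ and $Cnr^d$ sampled units. If $d\ge3$, then for all $i$ and $h\ge r_n$,*
$$\sum_{j:\ r_n<|x_j-x_i|\le h}|x_j-x_i|^{-2}\le Cnh^{d-2}.$$

**Proof of Lemma 1:** Apply Chernoff's bound and the Borel–Cantelli lemma to the cells of a grid of mesh about $r_n/3$. Larger cubes are handled by counting the cells that they contain or meet. The last bound follows by summing over dyadic shells. □

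The next lemma is a variant of the random subset sum theorems of Lueker (1998) and Becchetti et al. (2022). The latter also use a second moment argument.

**Lemma 2.** *There is a constant $c_0>0$ with the following property. Fix a cube in $[0,1]^d$ of half-side $t$, where $nt^d\ge(\log n)^{d+5}$, and an integer $M$ with $\log n\le M\le c_0nt^d$. With probability $1-O(n^{-5})$, among $n-1$ independent draws from $f$ there are $M$ points in the cube whose centroid is within $n^{-2}$ of its center.*

**Proof of Lemma 2:** Write $f$ as a mixture in which the uniform density has weight $f_0$, and rescale the cube to $[-1,1]^d$. By Chernoff's bound, with probability $1-O(n^{-5})$ the cube contains at least $cnt^d$ independent uniform points. Split them into halves. For small $c_0$, again with probability $1-O(n^{-5})$, the first half has at least $M$ points in every orthant.

Put $r=\lceil\log n\rceil$. Select $M-r$ points from the first half, each from the orthant opposite to the current sum. Their sum $z$ lies in $[-1,1]^d$.

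From the second half, form $r$ disjoint lists of $r^{d+2}$ points each. Let $\delta=n^{-2}$. Let $Z$ count the choices of one point from each list whose sum lies in $-z+[-\delta,\delta]^d$. By the local limit theorem for sums of uniform variables, each choice succeeds with probability $p\ge c\delta^dr^{-d/2}$.

Disjoint choices are independent. Two distinct choices both succeed with probability at most $p\delta^d$, as is seen by conditioning on everything except a point used only by the second. The proportion of overlapping pairs is at most $r^{-d-1}$. Thus
$$\Pr(Z=0)\le\frac{\mathrm{Var}\,Z}{(\mathrm EZ)^2}\le\frac1{r^{(d+2)r}p}+\frac{\delta^d}{r^{d+1}p}\to0 .$$
The second half suffices for $r$ independent repetitions, which all fail with probability $O(n^{-5})$. A success gives $M$ points whose centroid has norm at most $\sqrt d\,\delta/M\le n^{-2}$. □

**Lemma 3.** *Let $K\ge0$ be bounded, supported in $[-1,1]^d$ and bounded away from zero near the origin. Let $h$, $m$ and the degree be as in Theorem 2, and write $z_j=(x_j-x_i)/h$. On the event of Lemma 1, the following hold uniformly in $i$.*

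*i) If $\mathcal C$ is a fixed cube with $x_i+h\mathcal C\subset[0,1]^d$, then $\sum_{z_j\in\mathcal C}P(z_j)^2\gtrsim m\|P\|^2$ for all polynomials $P$ of the given degree, where $\|P\|$ is the norm of the coefficient vector.*

*ii) The local polynomial weights are $\ell_{ij}=K(z_j)P_i(z_j)$, where $\|P_i\|\asymp1/m$, and $\sum_j\ell_{ij}P(z_j)=P(0)$ for all such $P$.*

*iii) The smoother is regular and has bounded absolute column sums. Uniformly over $\Phi$, $|D_1|\lesssim h^\beta$ and $|V_i(\phi)|\lesssim h^\beta+1/m$.*

**Proof of Lemma 3:** By equivalence of norms and a bound on the gradient, $|P|\ge c\|P\|$ on a subcube of $\mathcal C$ of fixed side. Lemma 1 then gives (i).

Apply (i) to a small cube with a corner at the origin, pointing into the domain. This gives $\sum_jK(z_j)P(z_j)^2\asymp m\|P\|^2$. By the normal equations, $P_i$ represents evaluation at zero for the associated inner product, which proves (ii).

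Each row and each column has $O(m)$ nonzero entries, all of size $O(1/m)$. Part (iii) follows from this and Taylor's theorem. □

**Lemma 4.** *For a regular smoother whose rows sum to one, (4) holds uniformly in $i$ and $\phi\in\Phi$.*

**Proof of Lemma 4:** We use the Laplace transform representation of negative moments (Cressie et al. 1981). Write $S=S_i$, $\ell_j=\ell_{ij}$, $a=\ell_{ii}$ and $p=\phi_i$, and put
$$T=4\lambda^{-1}\log n,\qquad g(s)=\int_0^Te^{-ts}dt,\qquad\mathcal L(t)=\mathrm Ee^{-tS}.$$
Jensen's inequality and Hoeffding's lemma give $1\le e^{t\mathrm ES}\mathcal L(t)\le e^{t^2\sigma^2/8}$. By (3),
$$\mathcal L(t)=e^{-t\{p+o(1)\}}\quad\text{uniformly for }0\le t\le2T.\tag{12}$$

When $S\ge\lambda/2$, we have $|w_i-g(S)|=e^{-TS}/S=O(n^{-2})$. The complementary event has probability at most $e^{-c/\sigma^2}$, and $\mathrm Eg(S)^2\le T\int_0^T\mathcal L(2t)dt=O(T)$. Also $\mathrm E\{Sg(S)\}=1-\mathcal L(T)=1+O(n^{-2})$. Hence
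$$1-\mathrm E(w_iR_i)=\sum_j\ell_j\mathrm E\{R_jg(S)\}-\mathrm E\{R_ig(S)\}+O(n^{-2}).$$

Let $\theta(z,q)=qe^{-z}/(1-q+qe^{-z})$. Independence gives $\mathrm E(R_je^{-tS})=\mathcal L(t)\theta(t\ell_j,\phi_j)$. Therefore $\mathrm E\{R_jg(S)\}=\phi_jI_0+\ell_j\Lambda(\ell_j,\phi_j)$, where
$$I_0=\int_0^T\mathcal L(t)dt,\qquad\Lambda(x,q)=\int_0^Tt\mathcal L(t)\int_0^1\theta_z(\tau tx,q)\,d\tau\,dt,$$
and subscripts on $\theta$ and $\Lambda$ denote partial derivatives. It follows that
$$1-\mathrm E(w_iR_i)=I_0D_1+\Lambda(a,p)A_1+\sum_j\ell_j^2\{\Lambda(\ell_j,\phi_j)-\Lambda(a,p)\}+O(n^{-2}).\tag{13}$$

Expand $\Lambda$ first in its second argument and then in its first. For intermediate points $x',x'',q'$ depending on $j$, the difference in braces equals
$$\Lambda_x(a,p)v_j+\tfrac12\Lambda_{xx}(x',p)v_j^2+\Lambda_q(a,p)u_j+\Lambda_{xq}(x'',p)u_jv_j+\tfrac12\Lambda_{qq}(\ell_j,q')u_j^2 .$$

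The denominator of $\theta$ is at least $e^{-|z|}$. Hence its derivatives of order at most four are bounded by $Ce^{C|z|}$ for $0\le q\le1$. By (12) and dominated convergence, $I_0=1/p+o(1)$ and
$$\partial_x^r\partial_q^l\Lambda(x,q)=r!\,p^{-r-2}\,\partial_z^{r+1}\partial_q^l\theta(0,q)+o(1),\qquad r+l\le2,$$
uniformly for $|x|\le\sigma$, $0\le q\le1$ and $\lambda\le p\le1$. The first three $z$-derivatives of $\theta$ at zero are
$$-q(1-q),\qquad q(1-q)(1-2q),\qquad-q(1-q)(1-6q+6q^2).$$
In particular, $\frac12\Lambda_{qq}=p^{-2}+o(1)$, whatever the value of $q'$.

Substitution in (13) gives the coefficients of $-F$. The errors in the coefficients that do not depend on $j$ contribute $o(|A_1|+|A_2|+|D_1|+|D_2|)$. The remaining errors contribute at most $o(1)\sum_j\ell_j^2(v_j^2+|u_jv_j|+u_j^2)=o(A_3+Q)$. □

**Lemma 5.** *Suppose that a regular smoother has rows summing to one and $\max_j\sum_i|\ell_{ij}|=O(1)$. Then*
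$$\mathcal R_{rat}\lesssim\mathcal R\lesssim n^{-1/2}+\sup_{\phi\in\Phi}\frac1n\sum_i|V_i(\phi)|.$$

**Proof of Lemma 5:** Put $Z(y)=\bar y_w-\bar y_\pi$. Lemma 4 bounds its mean. The weight (2) is a bounded Lipschitz function of $S_i$, so changing one response changes $Z(y)$ by $O(1/n)$. The Efron–Stein inequality gives $\mathrm{Var}\,Z(y)=O(1/n)$. For the ratio estimator, use $|\bar y_{rat,w}|\le1$ and the identity
$$\Big(\frac1n\sum_i\omega_i\Big)(\bar y_{rat,w}-\bar y_{rat,\pi})=Z(y)-\bar y_{rat,w}Z(1).\qquad\square$$

**Lemma 6.** *Let $\mathcal R$ be either error of a regular smoother. Compute $V_i$, $W_i$ and $\Delta_i$ after dividing each row by its sum. On the event of Lemma 1, there is a set $I$ of at least $n/2$ units such that*

*i) $\mathcal R\gtrsim n^{-1/2}$;*

*ii) $n^{-1}\sum_{i\in I}\{|V_i(\psi)|+W_i\}\lesssim\mathcal R$, uniformly over $\|\psi\|_\beta\le1$;*

*iii) $n^{-1}\sum_{i\in I}\Delta_i(\chi,H)\lesssim\mathcal RH^{-\beta}$, uniformly over $0<H\le1$, for each smooth compactly supported $\chi$.*

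**Proof of Lemma 6:** Taking $\phi\equiv1$ in (3) shows that the row sums $\rho_i$ tend to one uniformly. The normalized smoother is therefore regular. Its adjustment weight equals $\rho_iw_i$ except on an event of probability $O(n^{-2})$, so Lemma 4 gives
$$\mathrm E(w_iR_i)=\rho_i^{-1}+F\big(\phi_i;V_i(\phi)\big)+o(|V_i(\phi)|)+O(n^{-2}).\tag{14}$$

Order the units by their first coordinate. Pair each of the lowest $\lfloor n/3\rfloor$ units with a different one of the highest $\lfloor n/3\rfloor$, and let $I$ consist of the paired units. By Lemma 1, the first coordinates in each pair $(i,i')$ differ by at least a constant $c_1>0$.

Consider study values that vanish outside $I$ and satisfy $\omega_iy_i=-\omega_{i'}y_{i'}=\pm\lambda_1$ on each pair. Both full-response estimators are then zero. Since the weights are bounded, $|\bar y_w|\le C|\bar y_{rat,w}|$. For either error and all choices of signs, we therefore have
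$$\mathrm E\Big\{\frac1n\sum_{(i,i')}\pm(w_iR_i-w_{i'}R_{i'})\Big\}^2\le C\mathcal R^2.\tag{15}$$

(i) Take a constant propensity in $(\lambda,1)$ and average (15) over independent random signs. For each pair, the event $\{R_i=1,\ R_{i'}=0,\ S_i\le2\}$ has probability bounded away from zero. The average is thus at least $c/n$.

(ii) Choosing the signs in (15) to match the expectations gives
$$\frac1n\sum_{(i,i')}\big|\mathrm E(w_iR_i)-\mathrm E(w_{i'}R_{i'})\big|\le C\mathcal R\quad\text{for all }\phi\in\Phi.\tag{16}$$
Suppose first that $\|\psi\|_\beta\le C_1$ and $|\psi(x_i)-\psi(x_{i'})|\ge1$ for every pair. Fix seven distinct values of $p$ in $(\lambda,1)$. Fix also three distinct nonzero values of $t$, small enough in terms of $C_1$ that the 21 functions $p+t\psi$ belong to $\Phi$. For $V=(A,D,Q)$, write $V^t=(A,tD,t^2Q)$, so that $V_i(p+t\psi)=V_i(\psi)^t$.

For numbers $\alpha\ne\alpha'$, consider the linear map sending $(b,V,V')\in\mathbb R^{15}$ to the 21 values
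$$b+F(p+t\alpha;V^t)-F(p+t\alpha';V'^t).\tag{17}$$
We show that it is injective. For fixed $t$, expression (17) is a polynomial in $p$ of degree at most six, divided by $(p+t\alpha)^3(p+t\alpha')^3$. If it has seven zeros, it vanishes identically. The two possible poles are distinct, so $F(q;V^t)$ and $F(q;V'^t)$ are both constant in $q$.

This holds for three values of $t$. Hence the coefficients of $1$, $t$ and $t^2$ in $F(q;V^t)$ are separately constant in $q$. Now $A_1,A_2,A_3$ multiply polynomials in $1/q$ of exact degrees one, two and three. The same is true of $D_1,D_2,D_3$, and $Q$ multiplies $-q^{-2}$. Thus $V=0$. Likewise $V'=0$, and then $b=0$.

By compactness, the smallest singular value of the map is bounded away from zero for $|\alpha|,|\alpha'|\le C_1$ and $|\alpha-\alpha'|\ge1$. Apply this to each pair, with $\alpha=\psi(x_i)$, $\alpha'=\psi(x_{i'})$ and $b=\rho_i^{-1}-\rho_{i'}^{-1}$. After the relative remainders in (14) are absorbed,
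$$|V_i(\psi)|+|V_{i'}(\psi)|\lesssim n^{-2}+\sum_{p,t}\big|\mathrm E_{p+t\psi}(w_iR_i)-\mathrm E_{p+t\psi}(w_{i'}R_{i'})\big|.$$
Summing over pairs and using (16) and (i) gives $n^{-1}\sum_{i\in I}|V_i(\psi)|\lesssim\mathcal R$.

For general $\|\psi\|_\beta\le1$, let $\psi_0(x)$ be $3/c_1$ times the first coordinate of $x$. The preceding bound applies to both $\psi_0$ and $\psi_0+\psi$. It extends to $\psi$ because $A$ does not depend on $\psi$, $D$ is linear in $\psi$, and $Q^{1/2}$ is a seminorm. Finally, $W_i$ is the sum of $Q$ over the $d$ coordinate functions.

(iii) Write $\chi(z)=\int\widehat\chi(\xi)e^{\mathrm i\xi\cdot z}d\xi$. The normalized rows sum to one, so
$$\Delta_i(\chi,H)\le\int|\widehat\chi(\xi)|\,\Big|\sum_j\ell_{ij}\big(e^{\mathrm i\xi\cdot x_j/H}-e^{\mathrm i\xi\cdot x_i/H}\big)\Big|\,d\xi .$$
The real and imaginary parts of $e^{\mathrm i\xi\cdot x/H}$ have Hölder norm at most $C(1+|\xi|)^\beta H^{-\beta}$. Apply the bound on $D_1$ from (ii) for each $\xi$, and integrate using the rapid decay of $\widehat\chi$. □

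## References

Becchetti, L. et al. (2022). On the multidimensional random subset sum problem. arXiv:2207.13944.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cattaneo, M. D. and M. Jansson (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica 86*, 955–995.

Cattaneo, M. D., M. Jansson, and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies 86*, 1095–1122.

Cressie, N., A. S. Davis, J. L. Folks, and G. E. Policello (1981). The moment-generating function and negative integer moments. *The American Statistician 35*, 148–150.

Da Silva, D. N. and J. D. Opsomer (2006). A kernel smoothing method of adjusting for unit non-response in sample surveys. *The Canadian Journal of Statistics 34*, 563–579.

Da Silva, D. N. and J. D. Opsomer (2008). Theoretical properties of propensity weighting for survey nonresponse through local polynomial regression. Technical report.

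Da Silva, D. N. and J. D. Opsomer (2009). Nonparametric propensity weighting for survey nonresponse through local polynomial regression. *Survey Methodology 35*, 165–176.

Dagdoug, M. and D. Haziza (2026). Machine learning methods for finite population parameter estimation in survey sampling. arXiv:2604.01160.

Giommi, A. (1984). A simple method for estimating individual response probabilities in sampling from finite populations. *Metron 42*, 185–200.

Ichimura, H. and O. Linton (2005). Asymptotic expansions for some semiparametric program evaluation estimators. In D. W. K. Andrews and J. H. Stock (Eds.), *Identification and Inference for Econometric Models*. Cambridge University Press.

Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms 12*, 51–62.

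Lyne, A.-M., M. Girolami, Y. Atchadé, H. Strathmann, and D. Simpson (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science 30*, 443–467.

McGrath, S. and R. Mukherjee (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Institute of Mathematical Statistics.
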